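# Sparse Navigable Graphs by Weight Doubling: Short Proofs of Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna, Padaki and Waingarten [KPW25] showed that the sparsest $\alpha$-navigable graph on an $n$-point metric can be approximated within $O(\ln n)$ in time $\widetilde O(n\cdot\mathrm{OPT})$. Their proof, and the later ones we know, simulate the greedy Set Cover algorithm by estimating set sizes from samples.

We give a proof that estimates nothing. The algorithm repeats three lines, and the analysis rests on the inequality $(1+p)(1-p)\le 1$. It needs no concentration bound and no guess of the optimum, and it runs in time $O(n\cdot\mathrm{OPT}\cdot\log n)$.

With one more lemma, the same loop runs in time $O(n^2\log^2 n)$. This recovers a recent theorem of Chen and Zhang and implies the bicriteria theorem of [KPW25]. Finally, we reprove the matching $\Omega(\ln n)$ hardness of approximation, using a metric whose only nonzero distances are $2$, $3$ and $4$.

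## 1 Introduction

A graph-based method for nearest neighbor search stores a directed graph on the dataset and answers a query by walking greedily toward it. Indyk and Xu [IX23] showed that this walk is fast and accurate when the graph has the following property for some $\alpha>1$.

**Definition 1.1 ($\alpha$-Navigability).** Let $(P,\mathsf d)$ be a finite metric space and $\alpha\ge1$. A directed graph on $P$ is *$\alpha$-navigable* if, whenever $s\neq t$, some out-neighbor $u$ of $s$ satisfies $\mathsf d(u,t)<\mathsf d(s,t)/\alpha$.

Out-degrees determine the cost of a step, and the number of edges determines the space. One therefore wants the sparsest such graph. We write $\mathrm{OPT}$ for the minimum number of edges.

**Navigability as Set Cover [KPW25, CDF+25].** Khanna, Padaki and Waingarten, and independently Conway et al., observed that choosing the out-neighbors of one point is a Set Cover problem. Both papers show that the best polynomial-time approximation factor is $\Theta(\ln n)$ unless $\mathrm P=\mathrm{NP}$, and both attain it in time $\widetilde O(n\cdot\mathrm{OPT})$.

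Both algorithms imitate the greedy rule. The one in [KPW25] guesses the optimal degree, samples sets and elements at logarithmically many pairs of rates, and identifies a large set by Chernoff bounds. The one in [CDF+25] lets sampled elements vote for the sets containing them and uses the votes as size estimates.

**Faster Algorithms for Dense Instances [CZ26b].** A second algorithm in [KPW25] uses matrix multiplication and has a bicriteria guarantee. Further bicriteria algorithms appear in [CDF+26, CZ26a]. Chen and Zhang [CZ26b] then obtained an ordinary $O(\ln n)$-approximation in time $O(n^2\log^2 n)$. For each guess of the degree, they build two sets of pivots, run the greedy algorithm on a sample of targets, and validate the outcome. Their analysis combines Hoeffding's inequality with a union bound over all possible outcomes.

**Motivating Question and Contribution.** Much of the work in these proofs goes into certifying that the chosen edges cover many targets. Is that step necessary? We show that it is not. Our algorithm draws an edge from a weighted distribution and always keeps it. If the draw tends to cover many targets, few targets remain. If it tends to cover few, the weights move quickly toward an optimal solution. One product accounts for both cases.

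### 1.1 Overview of Results

We take the main theorem of [KPW25] to be its $\widetilde O(n\cdot\mathrm{OPT})$-time algorithm (Theorem 3 there). We also reprove its approximation threshold and its bicriteria algorithm (Theorems 2 and 4 there). All three are proved in full, for both sparsity objectives. We do not revisit its DiskANN example or its query lower bound. The only result quoted without proof is the hardness of Set Cover, which is used in Section 5 exactly as in [KPW25].

**A Fast Algorithm Without Estimation (Theorem 1).** We obtain an $O(\ln n)$-approximation in time $O(n\cdot\mathrm{OPT}\cdot\log n)$. The proof consists of one counting argument, one expectation, and Markov's inequality.

**Near-Quadratic Time (Theorem 2).** Adding one precomputed edge per round reduces the time to $O(n^2\log^2n)$. The bound is that of [CZ26b], and so is the idea of using the clusters of Thorup and Zwick [TZ01] for this problem. Their other pivot set, degree guesses, sampled greedy algorithm and validation step are not needed.

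**Hardness from Three Distances (Theorem 3).** We keep the plan of [KPW25], which attaches many roots to many copies of a Set Cover instance, but choose distances from which the optimal degrees can be read off directly. Hardness is also known for Euclidean inputs [CDF+25] and for bicriteria approximation [CZ26a]. We do not recover those extensions.

**Origins of the Technique.** The ingredients of our loop are known.

- Doubling weights and charging each round to an optimal solution goes back to Clarkson [Cla93] and to Brönnimann and Goodrich [BG95].
- The closest algorithm is LearnOrCover, which Gupta, Kehne and Levin [GKL21] designed for random-order online Set Cover (see also [GMR25]). Our loop is a pared-down offline form of its unit-cost version. Their potential combines a Kullback–Leibler divergence with the logarithm of the number of uncovered elements.
- Our potential is the product used by Koufogiannakis and Young [KY14], following Grigoriadis and Khachiyan [GK95], and applied to hitting sets by Agarwal and Pan [AP14]. In those works it yields a fractional solution. Here covered targets are deleted outright, so the sampled points already form a cover.

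Our contribution is to combine these ideas into short proofs of the theorems above.

### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 contains the whole proof of the main theorem. Section 4 speeds up the algorithm, and Section 5 determines the approximation threshold.

## 2 Preliminaries

### 2.1 The Sparsest Navigable Graph Problem

Let $n=|P|\ge2$. We charge constant time for reading or comparing distances, for arithmetic on $O(\log n)$-bit integers, and for drawing such an integer uniformly from a range.

Fix a *source* $s\in P$. A point $u$ *covers* a *target* $t\ne s$ if $\mathsf d(u,t)<\mathsf d(s,t)/\alpha$. Every target covers itself, and $s$ covers nothing. Let $k_s$ be the least number of points that together cover all targets, so $1\le k_s<n$.

A graph is $\alpha$-navigable exactly when the out-neighbors of each source cover all its targets. Different sources impose separate conditions. Hence the optimal maximum out-degree is $\max_s k_s$, and $\mathrm{OPT}=\sum_s k_s$. In particular, an $\alpha$-navigable graph with $\deg(s)\le\rho k_s$ for every $s$ is a $\rho$-approximation under both the *max-out-degree* and the *average-degree* objectives.

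Throughout, we set
$$\ell:=\lceil 5\log_2 n\rceil .$$
A larger constant makes the failure probabilities below smaller than any prescribed inverse polynomial.

### 2.2 The Set Cover Problem

An instance $(\mathcal U,\mathcal F)$ of Set Cover is a family $\mathcal F$ of sets with union $\mathcal U$. Its optimum is the least size of a subfamily with the same union.

**Lemma 2.1 (Dinur and Steurer [DS14]).** For some constant $D\ge1$, it is NP-hard to approximate the optimum of Set Cover within a factor $\frac12\ln|\mathcal U|$ on instances with $|\mathcal F|\le|\mathcal U|^D$.

## 3 Fast Sparse Navigability via Weight Doubling

**Theorem 1 (Theorem 3 of [KPW25]).** Given an $n$-point metric and $\alpha\ge1$, a randomized algorithm running in time $O(n\cdot\mathrm{OPT}\cdot\log n)$ outputs, with probability at least $1-n^{-2}$, an $\alpha$-navigable graph with $\deg(s)\le\ell k_s$ for every $s$. This is an $O(\ln n)$-approximation under both objectives.

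**Algorithm Overview.** Each source is handled separately. The algorithm keeps the set $U$ of uncovered targets and a weight $w(v)$ for each possible out-neighbor $v$. We write $W$ for the current total weight.

> **Algorithm 1: Cover$(s)$**
>
> Start with $N=\emptyset$, $U=P\setminus\{s\}$, and $w(v)=1$ for all $v\in P\setminus\{s\}$.
>
> While $U\ne\emptyset$ and $W<2^\ell$, perform a *round*:
>
> 1. Draw $t$ uniformly from $U$. Independently, draw $u$ with probability $w(u)/W$.
> 2. Double the weight of every point that covers $t$.
> 3. Add $u$ to $N$, and delete from $U$ every target that $u$ covers.
>
> If $U=\emptyset$, return $N$. Otherwise, fail.

**Lemma 3.1.** Algorithm 1 doubles each weight at most $\ell$ times and performs at most $\ell k_s$ rounds.

*Proof.* A weight that has been doubled $\ell$ times equals $2^\ell$, which ends the loop. Fix $k_s$ points that cover all targets. In every round one of them covers $t$ and has its weight doubled. ∎

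**Lemma 3.2.** Algorithm 1 fails with probability at most $n^{-3}$.

*Proof.* Condition on the state at the start of a round. Let $p$ be the probability that $u$ covers $t$, and let $W'$ and $U'$ be the values after the round. Then
$$W'=W\cdot\bigl(1+\Pr[u\text{ covers }t\mid t]\bigr),\qquad |U'|=|U|\cdot\bigl(1-\Pr[u\text{ covers }t\mid u]\bigr).$$
The first quantity depends only on $t$ and the second only on $u$, so they are independent. Therefore
$$\mathbb E\bigl[W'\cdot|U'|\bigr]=(1+p)(1-p)\cdot W\cdot|U|\le W\cdot|U|.$$
The product $W\cdot|U|$ starts below $n^2$ and the number of rounds is bounded, so its final value has expectation at most $n^2$. If the algorithm fails, this value is at least $2^\ell\ge n^5$. Markov's inequality gives the claim. ∎

*Proof of Theorem 1.* Run Cover$(s)$ for every $s$, and use the returned set as the out-neighborhood of $s$. By Lemma 3.2, all runs succeed with probability at least $1-n^{-2}$, and then the graph is $\alpha$-navigable.

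A round adds at most one edge. It takes $O(n)$ time with plain arrays, since all weights are integers of $O(\log n)$ bits. By Lemma 3.1, $\deg(s)\le\ell k_s$, and the total time is $\sum_s O(n\ell k_s)=O(n\cdot\mathrm{OPT}\cdot\log n)$. ∎

**Remark 3.3.** Both lemmas remain true if further targets are deleted from $U$ at the end of a round. The proof of Lemma 3.1 is unchanged, and such deletions can only decrease $W\cdot|U|$.

## 4 An $O(n^2\log^2 n)$-Time Implementation

**Theorem 2 (cf. [CZ26b]).** Given an $n$-point metric and $\alpha\ge1$, a randomized algorithm running in time $O(n^2\log^2n)$ outputs, with probability at least $1-2n^{-2}$, an $\alpha$-navigable graph with $\deg(s)\le2\ell k_s$ for every $s$.

By Lemma 3.1, a run of Algorithm 1 makes at most $n\ell$ weight updates in total. The remaining obstacle is finding the targets to delete in Step 3. For this we use a sequence of *hubs* shared by all sources.

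**Definition 4.1 (Clusters).** Given hubs $h_1,h_2,\ldots\in P$, the *cluster* of $u\in P$ at time $i$ is
$$C_i(u):=\{t\in P:\ \mathsf d(u,t)<\mathsf d(h_j,t)\text{ for all }j<i\}.$$

The next lemma is the resampling argument of [TZ01, Theorem 3.1], run at successive scales.

**Lemma 4.2.** In time $O(n^2\log^2n)$, and with failure probability at most $n^{-3}$, one can compute hubs $h_1,\ldots,h_{n\ell}$ and all lists $C_i(u)$ with $i\le n\ell$, such that $|C_i(u)|\le 8n\ell/i$.

*Proof.* Run one *stage* for each power of two $K\le n$, in increasing order. During stage $K$, call a point *heavy* if its cluster with respect to all hubs chosen so far has more than $2n/K$ elements. The stage makes $\ell$ passes. A pass takes the current set $A$ of heavy points and appends $K$ independent uniform samples from $A$ to the sequence, or $K$ arbitrary points if $A$ is empty. If a heavy point remains at the end of a stage, we fail. The stages produce between $n\ell$ and $2n\ell$ hubs in total.

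Consider a pass with $A\neq\emptyset$, and let $u$ be one more independent uniform sample from $A$. For each $t$, at most one of the $K+1$ samples is strictly closer to $t$ than all the others. By symmetry, the cluster of $u$ after the pass has expected size at most $n/(K+1)$. So $u$ remains heavy with probability at most $1/2$. Since clusters only shrink, each pass at least halves the expected number of heavy points. A stage thus fails with probability at most $n2^{-\ell}\le n^{-4}$, and there are at most $n$ stages.

If $h_i$ is appended in stage $K$, then $i\le2K\ell$. The previous stage succeeded, so $|C_i(u)|\le4n/K\le8n\ell/i$; for $K=1$ this bound is trivial. Finally, $C_{i+1}(u)$ is obtained by one scan of $C_i(u)$. The total time is $\sum_{i\le2n\ell}O(n^2\ell/i)=O(n^2\log^2n)$. ∎

*Proof of Theorem 2.* Compute the hubs. As in [CDF+25], also sort $P$ by distance to each point, in total time $O(n^2\log n)$. Then run Cover$(s)$ for every $s$, with a fourth step in round $i$:

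> 4. If $h_i\ne s$, add $h_i$ to $N$, and delete from $U$ every target that $h_i$ covers.

By Remark 3.3, a run has at most $\ell k_s\le n\ell$ rounds and fails with probability at most $n^{-3}$. This gives the degree bound and the success probability.

Store the weights, and likewise the indicator vector of $U$, in a balanced binary tree of partial sums. A draw or a single update then takes $O(\log n)$ time. A run makes $O(n\ell)$ draws and updates, so it remains to bound the time spent finding what to update.

In Step 2, the points that cover $t$ form a prefix of the sorted list of $t$, and we read them off. For Steps 3 and 4 of round $i$, suppose a point $x$ covers a target $y\in U$. No earlier hub covers $y$, so
$$\mathsf d(x,y)<\mathsf d(s,y)/\alpha\le\mathsf d(h_j,y)\qquad\text{for all }j<i.$$
That is, $y\in C_i(x)$. It therefore suffices to scan $C_i(u)$ and $C_i(h_i)$, at total cost $\sum_{i\le n\ell}O(n\ell/i)$. Each source thus takes $O(n\log^2n)$ time. ∎

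**Corollary 4.3 (Theorem 4 of [KPW25]).** Let $\Delta$ be the aspect ratio of the metric, $\omega$ the matrix multiplication exponent, and $\varepsilon\in(0,1)$. In time $\widetilde O(n^\omega\log\Delta/\varepsilon)$ one can compute, with high probability, an $\alpha$-navigable graph whose maximum out-degree and size are within $O(\ln n)$ of those of any $2\alpha(1+\varepsilon)$-navigable graph. (As usual, $\log\Delta$ is read as at least $1$.)

*Proof.* A $2\alpha(1+\varepsilon)$-navigable graph is $\alpha$-navigable, and $\omega\ge2$. Apply Theorem 2. ∎

## 5 The Approximation Threshold via Three Distances

**Theorem 3 (Theorem 2 of [KPW25]).** Consider metrics on $n$ points.

- For every $\alpha\ge1$, a $(\ln n+1)$-approximation to the sparsest $\alpha$-navigable graph, under both objectives, can be computed in polynomial time.
- For some constant $c\in(0,1)$, computing a $(c\ln n)$-approximation is NP-hard under either objective, already for $\alpha=1$.

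Let $(\mathcal U,\mathcal F)$ be a Set Cover instance with optimum $k$ and $|\mathcal U|\ge2$. Put $q=|\mathcal U|+|\mathcal F|$ and $L=q^2$.

We use the textbook translation to Dominating Set. Let $\Gamma$ be the graph on $\mathcal U\sqcup\mathcal F$ in which each set is adjacent to its elements and to all other sets. A cover dominates $\Gamma$. Conversely, a dominating set becomes a cover when each element in it is replaced by a set containing that element. So the smallest dominating set of $\Gamma$ has size $k$.

**Definition 5.1 (Three-Distance Metric).** Let $X$ be the disjoint union of $L$ copies of $\Gamma$. The space $P$ consists of the vertices of $X$ and $L$ further points, called *roots*. For distinct $x,y\in P$, set
$$\mathsf d(x,y)=\begin{cases}2&\text{if both are roots, or they are adjacent in }X,\\ 3&\text{if exactly one is a root},\\ 4&\text{otherwise.}\end{cases}$$
The triangle inequality holds because $4\le2+2$.

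**Claim 5.2.** For $\alpha=1$, every root $s$ has $k_s=L-1+Lk$, and every $s\in X$ has $k_s\le q$.

*Proof.* Let $s$ be a root. Another root is covered only by itself. A target in $X$ is covered exactly by itself and its neighbors in $X$. So the valid out-neighborhoods of $s$ consist of the other $L-1$ roots together with a dominating set of $X$.

For $s\in X$, take its at most $q-1$ neighbors in $X$ and one root $r$. The neighbors cover themselves. Every root is at distance $3$ from $s$ and at most $2$ from $r$. Every remaining target is at distance $4$ from $s$ and $3$ from $r$. ∎

*Proof of Theorem 3.* For the first statement, use the greedy rule [Joh74] at each source: repeatedly pick a point covering the most uncovered targets. Each pick covers at least a $1/k_s$ fraction of them. After $\lceil k_s\ln n\rceil\le k_s(\ln n+1)$ picks, at most $(n-1)/n<1$ targets remain.

For the second statement, build the metric of Definition 5.1. By Claim 5.2 and $q^2=L$,
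$$Lk\le\max_s k_s\le 2Lk,\qquad L^2k\le\sum_s k_s\le 2L^2k+Lq\cdot q\le3L^2k.$$
Given a $\rho$-approximation under either objective, divide its maximum out-degree by $L$, or its number of edges by $L^2$, respectively. The result lies in $[k,3\rho k]$.

On the instances of Lemma 2.1, the metric has $n=q^3+q^2\le q^4\le|\mathcal U|^{4(D+1)}$ points. For $\rho=c\ln n$ with $c=1/(24(D+1))$, we get $3\rho\le\frac12\ln|\mathcal U|$. By Lemma 2.1, computing such an approximation is NP-hard. ∎

**Remark 5.3.** It matters that the roots are close to one another. In the arXiv version of [KPW25], every set vertex is a nearest neighbor of every root, and so needs a direct edge to each of them. These $L^2|\mathcal F|$ edges are missing from the count in Claim 4.3 there, which affects the average-degree half of that reduction. In Definition 5.1, one edge to a root serves for all roots.
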